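# When Does Membership Inference Privacy Compose? An Osgood Criterion and a Sharp Gaussian Law

Claude

*Autonomous unpublished manuscript*

## Abstract

$f$-Membership Inference Privacy ($f$-MIP) bounds the error trade-off of an attacker whose target is a random record. Its existing composition guarantees assume more, namely that the bound holds for every target separately. We ask what the definition itself guarantees when one record takes part in many adaptively chosen steps on otherwise independent batches. For subsampled steps we find a dichotomy. Under a third-moment assumption, privacy survives long compositions if and only if $\int_0^1 d\alpha/(1-f(\alpha))=\infty$. Every nontrivial Gaussian curve fails this condition, so a constant fraction of members can be identified at a vanishing false positive rate. Without subsampling, Gaussian steps with $\sum_t\mu_t^2=\mu^2$ compose in the worst case to the power law $\mathrm{TPR}=\mathrm{FPR}^{\lambda+o(1)}$, where $\lambda<1$ solves $\lambda-1-\ln\lambda=\mu^2$. For non-adaptive steps the equation is $(1-\lambda)^2/\lambda=\mu^2$. The upper bounds are explicit and non-asymptotic, and the matching constructions exist for every batch size.

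## 1 Introduction

Models trained on personal data can reveal who contributed to them. Differential privacy (DP) limits this risk against an attacker who controls the whole dataset, often at a high cost in accuracy. Leemann, Pawelczyk and Kasneci [1] proposed $f$-MIP as a less demanding notion, in which both the dataset and the target are drawn from the data distribution. It bounds the curve of true positive rate (TPR) against false positive rate (FPR) that membership audits report [2]. Its Gaussian case is called $\mu$-GMIP.

Training takes many steps, so such a notion needs a composition theorem. For this purpose, [1, Appendix D.3] passes to a stricter condition in which the curve of *each* target is bounded. The rules of Gaussian DP [3] then apply: parameters add in squares, and subsampled compositions have a Gaussian limit. An audit on random targets, however, measures only the averaged curve. This leaves a basic question: **what follows from knowing that every step is $f$-MIP?**

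The difficulty is that an averaged guarantee lets a step leak heavily about a small group. An adaptive algorithm can choose that group to be the records that already look like members. As the group shrinks, the leakage allowed per record grows. We determine the strength of this feedback:

1. **A criterion for subsampled composition.** Privacy survives exactly when the ROC curve $1-f$ satisfies Osgood's integral condition (Theorem 5.1). For Gaussian steps it does not, and we find the logarithmic asymptotics of the exposed fraction (Corollary 5.1).
2. **The composition law of $\mu$-GMIP.** Within the Gaussian family, parameters add linearly (Theorem 4.1). The sum of squares controls a power law, whose exponents we determine at both ends of the curve (Theorems 4.2 and 4.3).
3. **The cost of adaptivity.** At constant TPR, adaptive steps allow an FPR that is doubly exponentially small in $\mu^2$. Non-adaptive steps allow only an exponentially small one (Corollary 4.1).
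4. **A guarantee for subpopulations.** $\mu$-GMIP implies a Rényi bound for every group, with a logarithmic dependence on its mass (Lemma 4.1).

## 2 Related Work

**Composition of worst-case notions.** Dong, Roth and Su [3] give exact composition rules for $f$-DP, under which adaptivity has no cost. Dong, Durfee and Rogers [4] show that it does have a cost for exponential mechanisms.

**Composition of distributional notions.** The closest work is the Bayesian DP accountant of Triastcyn and Faltings [5], which handles a shared random target by Hölder's inequality. Our non-adaptive upper bound uses their idea. Their input is a moment of per-record Rényi divergences, whereas ours is only a trade-off curve. Bassily and Freund [6] note that adaptive composition changes the weight of exceptional events, and prove upper bounds for typical stability. Zhu, Sridhar and Devadas [7] obtain linear composition for PAC privacy by recalibrating to the posterior. Bai et al. [8] exhibit composition failures of Pufferfish privacy on a reused dataset. To our knowledge, neither the criterion nor the exponents proved here have appeared before.

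**Attacks on several releases.** Ganta, Kasiviswanathan and Smith [9] study individuals who appear in independent releases. Michel, Basu and Kaufmann [10] derive optimal tests for a fixed target inserted into fresh Gaussian batches. We use a similar game and optimize over all algorithms.

**Techniques.** Letting a Hölder exponent move with time is familiar from hypercontractivity [11]. The integral condition is Osgood's uniqueness condition for differential equations [12], and our potential function is modeled on his argument.

## 3 Preliminaries

### 3.1 Membership Inference Privacy

All spaces are standard Borel. Let $\mathcal D$ be the data distribution and $A$ a randomized algorithm on batches of $n$ records. Write $A_0$ for its output law on an i.i.d. batch, and $A_1(x)$ for its output law when one record is replaced by $x$.

A trade-off function $f:[0,1]\to[0,1]$ is convex, continuous and non-increasing, with $f(\alpha)\le1-\alpha$. We assume $f(0)=1$ throughout and write $\omega=1-f$.

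**Definition 3.1 ($f$-MIP [1]).** $A$ is $f$-MIP if every test of $\mathcal D(dx)A_0(dy)$ against $\mathcal D(dx)A_1(x)(dy)$ has $\mathrm{TPR}\le\omega(\mathrm{FPR})$. It is $\mu$-GMIP if this holds for $f=g_\mu$, where $g_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

A test of $(x,y)$ is a family of tests indexed by $x$, so this is the stochastic-composition definition of [1].

### 3.2 The Composition Game

**Definition 3.2 (Composition game).** Draw a target $x\sim\mathcal D$. For $t=1,\dots,T$, an algorithm chosen as a function of the history $y_1,\dots,y_{t-1}$ is run on a fresh i.i.d. batch and outputs $y_t$. Under the null law $P$, the target is never used. Under the alternative $Q$, it replaces one record of each batch independently with probability $q$. The attacker sees $(x,y_1,\dots,y_T)$.

Step $t$ is $f$-MIP if its algorithm is $f$-MIP for every history. The composition is *non-adaptive* if the algorithms ignore the history.

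Independent batches are the premise of the composition analysis in [1, Section 6.1], and some such premise is needed. On a reused batch with $n\ge2$, one step could release the sum modulo 1 of a uniform feature. The next could publish the batch whenever its sum equals that value. Both steps are $0$-GMIP.

### 3.3 Likelihood Ratios

Unmarked expectations are under $P$. Let $\mathcal F_t=\sigma(x,y_1,\dots,y_t)$, and let $R_t$ be the density of $A_1(x)$ with respect to $A_0$ in step $t$, evaluated at $y_t$. Then
$$
\mathbb E[R_t\mid\mathcal F_{t-1}]=1,\qquad \frac{dQ}{dP}\Big|_{\mathcal F_t}=L_t:=\prod_{s\le t}\bigl(1+q(R_s-1)\bigr).
$$
Call a nonnegative variable $R$ of mean one *admissible for $f$* if
$$
\mathbb E[R\varphi]\le\omega(\mathbb E\varphi)\quad\text{for all random variables }\varphi\in[0,1].\tag{1}
$$
If step $t$ is $f$-MIP, then $R_t$ is admissible. Indeed, under $P$ the target is independent of the history, so (1) holds given the history, and $\omega$ is concave.

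We use two standard facts about the convex order [13, Section 3.A].

- Condition (1) is equivalent to $\mathbb E\psi(R)\le\mathbb E\psi(\Lambda)$ for all convex $\psi$, where $\Lambda=\omega'(U)$ and $U$ is uniform on $[0,1]$.
- In that case there is a coupling with $\mathbb E[\Lambda\mid R]=R$ (Strassen's theorem).

For $f=g_\mu$, the variable $\Lambda$ has the law of $\Lambda_\mu=e^{\mu Z-\mu^2/2}$ with $Z$ standard normal.

Our upper bounds hold for every $\mathcal D$ and $n$. Our constructions work for every atomless $\mathcal D$ and every $n$.

## 4 Composing $\mu$-GMIP Steps

In this section $q=1$, and step $t$ is $\mu_t$-GMIP with $\mu_t>0$.

### 4.1 Staying Within the Gaussian Family

**Theorem 4.1 (Gaussian parameters add linearly).** *Every adaptive composition is $(\sum_t\mu_t)$-GMIP. For every $\nu<\sum_t\mu_t$, some non-adaptive composition is not $\nu$-GMIP.*

The proof is in Appendix B. Thus a guarantee in terms of $\sum_t\mu_t^2$ requires a different family of curves.

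### 4.2 From the Population to Subpopulations

We first bound how much leakage a step can concentrate on one group.

**Lemma 4.1 (Subpopulation bound).** *Let $R$ be admissible for $g_\mu$. Let $B$ be an event of probability $\beta>0$ with $\mathbb E[R\mid B]=1$. For every $p>1$ and every $p<0$,*
$$
\mathbb E[R^p\mid B]\le\exp\Bigl(p(p-1)\mu^2\bigl(\tfrac12+\ln\tfrac1\beta\bigr)\Bigr).
$$

Any event determined by the target satisfies the hypothesis. On a group of mass $\beta$, the Rényi divergences of order $p>1$ in both directions are therefore at most $p\mu^2(\frac12+\ln\frac1\beta)$. This has the form of concentrated DP [14].

### 4.3 The Composition Law

For $\lambda>0$ define
$$
I_{\rm ad}(\lambda)=\lambda-1-\ln\lambda,\qquad I_{\rm na}(\lambda)=\frac{(1-\lambda)^2}{\lambda}.
$$
Below, $I$ means $I_{\rm ad}$ for adaptive compositions and $I_{\rm na}$ for non-adaptive ones.

**Theorem 4.2 (Power-law guarantee).** *Suppose $\sum_t\mu_t^2\le\mu^2<I(\lambda)$, and put $C=(1-\mu^2/I(\lambda))^{-1}$. Then $\mathbb E L_T^{1/(1-\lambda)}\le C$. Consequently, every event or randomized test $B$ satisfies*
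$$
Q(B)\le C^{1-\lambda}P(B)^\lambda\ \text{ if }\lambda<1,\qquad Q(B)\ge C^{1-\lambda}P(B)^\lambda\ \text{ if }\lambda>1.
$$

**Theorem 4.3 (The exponents are optimal).** *Suppose $0<I(\lambda)<\mu^2$, and let $\varepsilon>0$. For all sufficiently small $\alpha$, and then all sufficiently large $T$, there is a composition of $T$ steps, each $(\mu/\sqrt T)$-GMIP, with an event $B$ such that*
$$
\alpha^{1+\varepsilon}\le P(B)\le\alpha,\qquad \alpha^{\lambda+\varepsilon}\le Q(B)\le\alpha^{\lambda-\varepsilon}.
$$

**Corollary 4.1 (Worst-case trade-off).** *Consider all compositions with $\sum_t\mu_t^2\le\mu^2$, and let $\lambda_-<1<\lambda_+$ be the solutions of $I(\lambda)=\mu^2$.*

*(a) As $\alpha\to0$, the supremum of the TPR at FPR $\alpha$ is $\alpha^{\lambda_-+o(1)}$. The infimum of the false negative rate at FPR $1-\alpha$ is $\alpha^{\lambda_++o(1)}$.*

*(b) Fix $\pi\in(0,1)$, and let $\alpha^*$ be the infimum of the FPR at TPR $\pi$. As $\mu\to\infty$, adaptive compositions have $\ln\ln(1/\alpha^*)\sim\mu^2$, while non-adaptive ones have $\ln(1/\alpha^*)=O(\mu^2)$.*

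The proofs are in Appendices C and D. The adaptive exponents are $-W(-e^{-1-\mu^2})$, evaluated on the two real branches of the Lambert function $W$.

**Remark 4.1 (Gradient steps attain the exponents).** Theorem 4.3 uses only ratios equal to $1\pm w$ on a group and to $1$ elsewhere, with $w=O(T^{-1/2})$. These arise from one-bit quantized gradient steps once $nw\le1$. Give record $x$ the gradient $nw\,s_t(x)$ if it lies in the group and $0$ otherwise, where the $s_t$ are independent uniform sign features. Release a random sign $y_t$ whose mean is the batch's mean gradient. On the group, $R_t=1+w\,s_t(x)y_t$.

## 5 Composing $f$-MIP under Subsampling

We now take the scaling $q\sqrt T\to c$ of [3] and [1, Lemma 5.1].

**Definition 5.1 (Exposed fraction).** Consider sequences of adaptive compositions of $f$-MIP steps with $T\to\infty$ and $q\sqrt T\to c$, together with tests whose FPR tends to zero. The *exposed fraction* $\delta_f(c)$ is the supremum of $\liminf\mathrm{TPR}$ over all such sequences.

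**Theorem 5.1 (Osgood criterion).** *Suppose $M=\int_0^1|f'|^3<\infty$, and put*
$$
\Gamma(\alpha)=\int_\alpha^1\frac{du}{1-f(u)}.
$$

*(a) In every adaptive composition of $f$-MIP steps, a test with FPR $\alpha\in(0,1)$ has*
$$
\mathrm{TPR}\le\alpha^{5/6}+\frac{5+18MTq^2}{\Gamma(\alpha)}.
$$
*In particular, if $\Gamma(0)=\infty$, then $\delta_f(c)=0$ for every $c$.*

*(b) If $\Gamma(0)<\infty$, then $\delta_f(c)>0$ for every $c>0$, and $\delta_f(c)\to1$ as $c\to\infty$.*

For example, privacy survives if $\omega(\alpha)=O(\alpha\ln\frac1\alpha)$ near zero. It can fail if $\omega(\alpha)\asymp\alpha\ln^{1+\varepsilon}\frac1\alpha$. Gaussian curves lie far on the failing side.

**Corollary 5.1 (Gaussian steps expose a constant fraction).** *For all $\nu,c>0$ we have $\delta_{g_\nu}(c)>0$. For fixed $\nu$ and $c\to0$,*
$$
\delta_{g_\nu}(c)=\exp\Bigl(-(2+o(1))\frac{\ln^2(1/c)}{\nu^2}\Bigr).
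$$

Both results are proved in Appendix E. They show that the per-record hypothesis behind [1, Lemma 5.1] cannot be replaced by $\mu$-GMIP as defined. The counterexamples also work when batches are drawn from one fixed dataset of size $n/q$ (Remark A.1).

**Remark 5.1 (Adaptivity is necessary for the failure).** For non-adaptive steps, Kullback–Leibler divergences add. Bounding each by the $\chi^2$-divergence gives $\mathrm{KL}(Q\|P)\le Tq^2M$. Data processing gives
$$
\mathrm{TPR}\cdot\ln(1/\mathrm{FPR})\le\mathrm{KL}(Q\|P)+\ln2,\tag{2}
$$
so no constant fraction is exposed.

## 6 Numerical Evaluation

Table 1 evaluates the exponent of Corollary 4.1(a). Smaller values mean stronger attacks.

| $\mu$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Per-record guarantee [1, 3] | 1 | 1 | 1 | 1 |
| GMIP, non-adaptive | 0.905 | 0.610 | 0.382 | 0.172 |
| GMIP, adaptive | 0.865 | 0.449 | 0.159 | 0.0068 |

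*Table 1: The exponent $\lambda$ in the worst-case law $\mathrm{TPR}=\mathrm{FPR}^{\lambda+o(1)}$.*

These are worst cases over algorithms. They describe what stepwise audits can certify, and we do not claim that ordinary training attains them.

## 7 Conclusion and Future Work

We determined how membership inference privacy composes when it is known only on average over the target. Gaussian steps obey a sharp power law, and subsampled steps are governed by Osgood's condition. An accountant that keeps the Gaussian DP rules therefore needs more information, such as a per-record bound. It remains open which smoothness assumptions on the loss would prevent training from concentrating its leakage on a shrinking group.

## A Constructions

### A.1 Realizing prescribed likelihood ratios

**Lemma A.1.** *Let $U,\xi_1,\dots,\xi_T$ be independent and uniform on $[0,1)$. Suppose each $r_t=r_t(U,\xi_1,\dots,\xi_t)$ is admissible for $f_t$, is at least $\eta_0>0$, and satisfies $\int r_t\,d\xi_t=1$. Then there is a composition of $f_t$-MIP steps in which the attacker can compute variables $U,\xi_1,\dots,\xi_T$ with this law under $P$, and $R_t=r_t$. It is non-adaptive if each $r_t$ depends only on $(U,\xi_t)$.*

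*Proof.* Since $\mathcal D$ is atomless, a record has independent uniform features $U,V_1,\dots,V_T\in[0,1)$ and $S_1,\dots,S_T\in\{1,\dots,K\}$. Choose $K$ so large that
$$
\eta:=1-\mathbb E\frac1{1+\mathrm{Bin}(n-1,1/K)}<\eta_0.
$$
The output $y_t$ will be a table in $[0,1)^K$. Define $\xi_t(x)=y_t[S_t(x)]-V_t(x)\bmod1$.

In step $t$, send each record $x'$ of the batch to cell $S_t(x')$. Each occupied cell picks one of its records $x'$ uniformly. It stores $V_t(x')+\zeta\bmod1$, where $\zeta$ has density
$$
\frac{r_t(U(x'),\xi_1(x'),\dots,\xi_{t-1}(x'),\cdot)-\eta}{1-\eta}.
$$
Empty cells store independent uniform values.

The features $V_t$ act as one-time pads, so $A_0$ is uniform on $[0,1)^K$. A target in the batch is picked with probability $1-\eta$, and all cells that it does not write remain independent and uniform. Hence $A_1(x)$ has density $r_t$. For every fixed history, the pads make $U,\xi_1,\dots,\xi_t$ independent and uniform under $\mathcal D\otimes A_0$. So the step is $f_t$-MIP. ∎

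**Remark A.1.** Each step uses new features $V_t,S_t$. The joint law of the target's features and the outputs is therefore unchanged if the batches are independent uniform $n$-subsets of one i.i.d. dataset of size $n/q$.

**Lemma A.2.** *Let $R$ have mean one. Suppose it equals $r_+>1$ with probability $p_+$, equals $r_-<1$ with probability $p_-$, and equals $1$ otherwise. Then $R$ is admissible for $f$ if*
$$
r_+p_+\le\omega(p_+)\quad\text{and}\quad f(1-p_-)\le r_-p_-.
$$
*For $f=g_\mu$, it suffices that $p_+\le\Pr(\Lambda_\mu\ge r_+)$ and $p_-\le\Pr(\Lambda_\mu\le r_-)$.*

*Proof.* The ROC curve of $R$ is the polygon through $(0,0)$, $(p_+,r_+p_+)$, $(1-p_-,1-r_-p_-)$ and $(1,1)$. Since $\omega$ is concave, it suffices to check the vertices. For the last claim, $\omega(p_+)$ is the integral of $\Lambda_\mu$ over its upper tail of mass $p_+$, and $f(1-p_-)$ is its integral over its lower tail of mass $p_-$. ∎

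### A.2 Elimination tournaments

Our multi-stage constructions have a common form. The initial candidates are $B_0=\{U\le\beta_0\}$. Stage $j=1,\dots,k$ lasts $T_j$ steps and uses a two-valued function $h_j$ on $[0,1)$, with mean one and variance $\sigma_j^2$. During this stage, $r_t=h_j(\xi_t)$ on $B_{j-1}$ and $r_t=1$ elsewhere. Unused steps have $r_t=1$. The survivors $B_j\subseteq B_{j-1}$ are selected by thresholding
$$
Y_j=\frac1{\sigma_j\sqrt{T_j}}\sum_{t\text{ in stage }j}\bigl(h_j(\xi_t)-1\bigr).
$$

Given $B_{j-1}$, the $\xi_t$ of the stage are i.i.d., with density $1$ under $P$ and $1+q(h_j-1)$ under $Q$. So $Y_j$ has mean $q\sigma_j\sqrt{T_j}$ under $Q$.

In all our uses, $(h_j-1)/\sigma_j$ does not depend on $T$, while $q\sigma_j\to0$ and $q\sigma_j\sqrt{T_j}\to m_j>0$. By the Lindeberg central limit theorem, $Y_j$ tends to $\mathcal N(0,1)$ under $P$ and to $\mathcal N(m_j,1)$ under $Q$.

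Given $u_j,v_j$ with $|u_j-v_j|=m_j$, keep a candidate if $\operatorname{sign}(u_j-v_j)Y_j>u_j$. For fixed $k$ and $T\to\infty$,
$$
P(B_k)\to\beta_0\prod_{j\le k}\Phi(-u_j),\qquad Q(B_k)\to\beta_0\prod_{j\le k}\Phi(-v_j).\tag{3}
$$

## B Proof of Theorem 4.1

**Step 1: Upper bound.** Let $Q_t$ be the law in which the target is used only in the steps after $t$. Thus $Q_0=Q$ and $Q_T=P$. Under both $Q_t$ and $Q_{t-1}$, the history before step $t$ has the same law and is independent of $x$. The outputs after step $t$ come from the same kernel. Hence every test $\varphi$ satisfies
$$
\Phi^{-1}(Q_{t-1}\varphi)\le\Phi^{-1}(Q_t\varphi)+\mu_t.
$$
Summing over $t$ proves the claim.

**Step 2: Tightness.** Let $z$ be large. On $\{U\le\Phi(-z)\}$, let $r_t$ be a mean-one function of $\xi_t$ with values $e^{\mu_tz-\mu_t^2/2}$ and $1/2$. Elsewhere let $r_t=1$. Lemmas A.1 and A.2 give a non-adaptive composition of $\mu_t$-GMIP steps.

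Let $B$ be the event that every $r_t$ takes its high value. Given $U\le\Phi(-z)$, each low value has $Q$-probability at most $1/2$. So, as $z\to\infty$,
$$
2^{-T}\Phi(-z)\le Q(B)\le\Phi(-z),\qquad P(B)=Q(B)\,e^{-z\sum_t\mu_t+O(1)}.
$$
Since $\ln\Phi(-z)=-z^2/2+O(\ln z)$, it follows that $\Phi^{-1}(Q(B))-\Phi^{-1}(P(B))\to\sum_t\mu_t$. ∎

## C Proof of Lemma 4.1 and Theorem 4.2

### C.1 Proof of Lemma 4.1

Put $a=\ln(1/\beta)$ and $s=p(p-1)\mu^2$. The convex order gives $\mathbb ER^p\le\mathbb E\Lambda_\mu^p=e^{s/2}$.

**Step 1: Large groups.** Suppose $a\le1$. Since $R$ also has mean one on $B^c$, Jensen's inequality gives $\mathbb E[R^p;B^c]\ge1-\beta$. By Bernoulli's inequality and $e^a\le1+2a$,
$$
\mathbb E[R^p\mid B]\le1+\frac{e^{s/2}-1}{\beta}\le e^{s/(2\beta)}\le e^{s(1/2+a)}.
$$
From now on assume $a>1$.

**Step 2: Reduction to a Gaussian convolution.** Use Strassen's coupling, with $\Lambda_\mu=e^{\mu Z-\mu^2/2}$ conditionally independent of $B$ given $R$. Put
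$$
w(z)=\Pr(B\mid Z=z),\qquad u(y)=\mathbb E\,w(Z+y).
$$
Then $u(0)=\beta$ and $u(\mu)=\mathbb E[\Lambda_\mu;B]=\mathbb E[R;B]=\beta$. Also
$$
\mathbb E[R^p;B]\le\mathbb E[\Lambda_\mu^p;B]=e^{s/2}u(p\mu).
$$
For $p>1$ it therefore suffices to prove
$$
u(y)\le\beta e^{a\,y(y-\mu)}\quad\text{for }y>\mu.\tag{4}
$$

**Step 3: A differential inequality.** We claim that $u''\le2u\ln(1/u)$. Fix $y$, and define $z\ge0$ by $2\Phi(-z)=u(y)$. With $\phi$ the normal density,
$$
u''(y)=\mathbb E[(Z^2-1)w(Z+y)]\le\mathbb E[Z^2-1;|Z|>z]=2z\phi(z).
$$
Let $h(z)=\phi(z)/\Phi(-z)$. The claim reduces to
$$
-2\ln(2\Phi(-z))-zh(z)\ge0.
$$
The left side vanishes at $0$ and has derivative $h\cdot(1-z(h-z))$. This is nonnegative by Mills' bound $h\le z+1/z$.

Since $\beta<1/e$, we obtain two consequences:

- $u''\le2a\beta$ wherever $u\le\beta$;
- $(\ln u)''\le2a$ wherever $u\ge\beta$.

**Step 4: Proof of (4).** We may assume $u(y)>\beta$. Let $y_1$ be the last point of $[\mu,y)$ at which $u=\beta$.

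We first show $u'(y_1)\le a\beta y_1$. If $u'(y_1)>0$, let $y_0\ge0$ be the previous point at which $u=\beta$. Then $u\le\beta$ on $[y_0,y_1]$, so Taylor's formula gives
$$
0\le-u'(y_1)(y_1-y_0)+a\beta(y_1-y_0)^2.
$$
This proves the bound on $u'(y_1)$. Expanding $\ln u$ on $[y_1,y]$ now yields
$$
\ln\frac{u(y)}\beta\le ay_1(y-y_1)+a(y-y_1)^2=ay(y-y_1)\le ay(y-\mu).
$$
For $p<0$, apply the same argument to $y\mapsto u(\mu-y)$ at $y=(1-p)\mu$. ∎

### C.2 Proof of Theorem 4.2

By increasing $\mu_T$, we may assume $\sum_t\mu_t^2=\mu^2$. Put $\kappa=\mu^2/I(\lambda)<1$, so that $C=1/(1-\kappa)$.

**Step 1: Conditional moments have exponential tails.** For an exponent $p_t\notin[0,1]$, put $s_t=p_t(p_t-1)\mu_t^2$. Define $G_t\ge0$ by
$$
\mathbb E[R_t^{p_t}\mid\mathcal F_{t-1}]=e^{s_tG_t}.
$$
For $B\in\mathcal F_{t-1}$ of probability $\beta$, Lemma 4.1 and Jensen's inequality give $\mathbb E[G_t\mid B]\le\frac12+\ln\frac1\beta$. Taking $B=\{G_t>y\}$ gives
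$$
\mathbb E(G_t-y)_+\le\sup_{\beta>0}\beta\bigl(\tfrac12+\ln\tfrac1\beta-y\bigr)\le e^{-y}.
$$
Therefore
$$
\mathbb Ee^{\kappa G_t}=1+\kappa\,\mathbb EG_t+\kappa^2\int_0^\infty e^{\kappa y}\,\mathbb E(G_t-y)_+\,dy\le C.\tag{5}
$$

**Step 2: Non-adaptive steps.** Take every $p_t$ equal to $p=1/(1-\lambda)$. Then $p(p-1)=1/I_{\rm na}(\lambda)$, so $\sum_ts_t=\kappa$. The $R_t$ are independent given $x$. By convexity and (5),
$$
\mathbb EL_T^p=\mathbb E\,e^{\sum_ts_tG_t}\le\sum_t\frac{s_t}\kappa\,\mathbb Ee^{\kappa G_t}\le C.
$$

**Step 3: Adaptive steps.** Choose a monotone sequence $1=\lambda_0,\lambda_1,\dots,\lambda_T=\lambda$ with $I_{\rm ad}(\lambda_t)-I_{\rm ad}(\lambda_{t-1})=\mu_t^2/\kappa$. For $t\ge1$, put
$$
p_t=\frac1{1-\lambda_t},\qquad\theta_t=\frac{\lambda_{t-1}-\lambda_t}{1-\lambda_t}\in(0,1].
$$
Convexity of $I_{\rm ad}$ gives
$$
\frac{\mu_t^2}{\kappa}\le I_{\rm ad}'(\lambda_t)(\lambda_t-\lambda_{t-1})=\theta_t\frac{(1-\lambda_t)^2}{\lambda_t},
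$$
which says that $s_t\le\kappa\theta_t$. Hence $\mathbb EL_1^{p_1}\le C$ by (5).

For $t\ge2$ we have $p_t=(1-\theta_t)p_{t-1}$. Hölder's inequality gives
$$
\mathbb EL_t^{p_t}=\mathbb E\bigl[L_{t-1}^{p_t}e^{s_tG_t}\bigr]\le\bigl(\mathbb EL_{t-1}^{p_{t-1}}\bigr)^{1-\theta_t}\bigl(\mathbb Ee^{\kappa G_t}\bigr)^{\theta_t}.
$$
By induction, this is at most $C$.

**Step 4: Tests.** For $p=1/(1-\lambda)$, Jensen's inequality gives $Q(B)^pP(B)^{1-p}\le\mathbb EL_T^p\le C$. Raise both sides to the power $1-\lambda$. ∎

## D Proof of Theorem 4.3 and Corollary 4.1

**Step 1: The cost of a tournament.** For $\beta\in(0,1)$, define $z(\beta)$ by $2\Phi(-z(\beta))=\beta$. Given $\beta_0\in(0,1)$ and numbers $u_j\ne v_j$, put $\beta_j=\beta_{j-1}\Phi(-u_j)$. We claim that (3) is achievable with $(\mu/\sqrt T)$-GMIP steps whenever
$$
\mathrm{cost}:=\sum_{j=1}^k\frac{(u_j-v_j)^2}{z(\beta_{j-1})^2}<\mu^2.\tag{6}
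$$

Choose $0<z_j<z(\beta_{j-1})$ such that the numbers $\tau_j=(u_j-v_j)^2/(\mu z_j)^2$ sum to less than one. Take $T_j=\lfloor\tau_jT\rfloor$, and let $h_j=1\pm z_j\mu/\sqrt T$ with equal probabilities. Then $m_j=|u_j-v_j|$.

In Lemma A.2, both $p_+$ and $p_-$ tend to $\beta_{j-1}/2$. Both tail probabilities of $\Lambda_{\mu/\sqrt T}$ tend to $\Phi(-z_j)$, which is larger. So the steps are admissible for large $T$, and Lemma A.1 applies. If $k=1$, the composition is non-adaptive.

**Step 2: Small probabilities.** Fix $0<a_0<\dots<a_k=1$ with increments $\Delta_j=a_j-a_{j-1}$, and positive numbers $d_j\ne\Delta_j$. Set
$$
\beta_0=e^{-\ell a_0},\qquad u_j=\sqrt{2\ell\Delta_j},\qquad v_j=\sqrt{2\ell d_j}.
$$
As $\ell\to\infty$, we have $z(\beta_j)^2\sim2\ell a_j$, so
$$
\mathrm{cost}\to\sum_j\frac{(\sqrt{\Delta_j}-\sqrt{d_j})^2}{a_{j-1}}.\tag{7}
$$
The logarithms of the two limits in (3) are asymptotic to $-\ell$ and $-\ell(a_0+\sum_jd_j)$.

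It thus suffices to make (7) arbitrarily close to $I(\lambda)$ and $a_0+\sum_jd_j$ arbitrarily close to $\lambda$. Theorem 4.3 then follows by taking $\ell=(1+\varepsilon')\ln(1/\alpha)$ with $\varepsilon'>0$ small.

**Step 3: The non-adaptive schedule.** Take $k=1$, $a_0=\lambda/(1+\lambda)$ and $d_1=\lambda^2/(1+\lambda)$. Then $a_0+d_1=\lambda$, and (7) equals $(1-\lambda)^2/\lambda$.

**Step 4: The adaptive schedule.** Put $\gamma=1/\lambda-1$ and $b(a)=a/(1+\gamma a)$. Take $a_j=(j+1)/(k+1)$ and $d_j=b(a_j)-b(a_{j-1})$. As $k\to\infty$, we have $a_0+\sum_jd_j\to b(1)=\lambda$.

By the mean value theorem, $d_j=\Delta_j/(1+\gamma\zeta_j)^2$ for some $\zeta_j\in(a_{j-1},a_j)$. Also $0\le\zeta_j^2/a_{j-1}-\zeta_j\le2\Delta_j$. Hence (7) equals
$$
\sum_j\frac{\gamma^2\zeta_j^2\,\Delta_j}{(1+\gamma\zeta_j)^2a_{j-1}}\longrightarrow\int_0^1\frac{\gamma^2a\,da}{(1+\gamma a)^2}=\lambda-1-\ln\lambda.
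$$
This proves Theorem 4.3. Corollary 4.1(a) follows from Theorems 4.2 and 4.3 by letting $\lambda\to\lambda_\pm$. For $\lambda_+$, take $B$ to be the event on which the test answers "non-member".

**Step 5: Upper bounds at constant TPR.** For non-adaptive steps, $\mathrm{KL}(Q\|P)\le\mu^2/2$, and (2) applies. For adaptive steps, take $\lambda=e^{-2-\mu^2}$ in Theorem 4.2. Then $C\le1+\mu^2$, so
$$
\ln(1/\alpha^*)\le e^{2+\mu^2}\ln\bigl((1+\mu^2)/\pi\bigr).
$$

**Step 6: Lower bound at constant TPR.** Fix $\eta>0$, and take $\beta_0=\Phi(-v_1)=\pi^{1/3}$. For $j\ge2$, define $u_j$ by $\Phi(-u_j)=\beta_{j-1}^{\eta}$, and put $v_j=-\eta u_j$. Then $\ln(1/\beta_j)$ grows by the factor $1+\eta$ at each such stage.

If $u_1$ is a large enough constant, then $\prod_{j\ge2}\Phi(\eta u_j)>\pi^{1/3}$. So the limiting TPR exceeds $\pi$ for every $k$.

The $j$th term of (6) tends to $\eta(1+\eta)^2$. A budget $\mu^2$ therefore pays for $k\sim\mu^2/(\eta(1+\eta)^2)$ stages, and $\ln\ln(1/\beta_k)\sim k\ln(1+\eta)$. Letting $\eta\to0$ proves Corollary 4.1(b). ∎

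## E Proof of Theorem 5.1 and Corollary 5.1

Put $\rho(\alpha)=\omega(\alpha)/\alpha$. This function is non-increasing and at least one. By the convex order, $1\le\mathbb ER_t^3\le M$.

### E.1 Proof of Theorem 5.1(a)

**Step 1: A potential function.** For $L\ge0$, let
$$
H(L)=\tfrac16\Gamma\bigl((1+L)^{-6}\bigr),\qquad\bar\rho(L)=\rho\bigl((1+L)^{-6}\bigr).
$$
Then $H'(L)=1/((1+L)\bar\rho(L))$. So $H$ is nonnegative, increasing and concave, with $H(1)\le\ln2$. Concavity and $\mathbb E[R_t\mid\mathcal F_{t-1}]=1$ give
$$
\mathbb E_QH(L_t)-\mathbb E_QH(L_{t-1})\le q^2\,\mathbb E\bigl[L_{t-1}^2H'(L_{t-1})(R_t-1)^2\bigr]\le q^2\,\mathbb E\frac{L_{t-1}R_t^2}{\bar\rho(L_{t-1})}.\tag{8}
$$

**Step 2: Bounding the drift.** The event $\{R_t\le\bar\rho(L_{t-1})\}$ contributes at most $\mathbb E[L_{t-1}R_t]=1$ to the last expectation.

For the complement, let $N$ be the function $r\mapsto P(R_t\ge r)$ evaluated at $R_t$. Then $P(N\le u)\le u$ for all $u$, and (1) gives $R_t\le\rho(N)$. So $R_t>\bar\rho(L_{t-1})$ forces $N<(1+L_{t-1})^{-6}$, and hence $L_{t-1}<N^{-1/6}$. This event contributes at most
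$$
\mathbb E[N^{-1/6}R_t^2]\le(\mathbb EN^{-1/2})^{1/3}(\mathbb ER_t^3)^{2/3}\le2M.
$$
Summing (8) over $t$ gives $\mathbb E_QH(L_T)\le\ln2+3MTq^2$.

**Step 3: Tests.** A test with FPR $\alpha$ has $\mathrm{TPR}\le\alpha^{5/6}+Q(L_T>\alpha^{-1/6})$. Since $H(\alpha^{-1/6})\ge\Gamma(\alpha)/6$, Markov's inequality completes the proof. ∎

### E.2 Proof of Theorem 5.1(b)

**Step 1: Parameters.** We have
$$
\Gamma(0)=\int_0^\infty\frac{da}{\rho(e^{-a})}<\infty,
$$
so $\rho$ is unbounded. In particular $f$ is not the diagonal, and $b:=\frac12-f(\frac12)\in(0,\frac12]$. By convexity, $f(1-p)\le(1-b)p$ for $p\le\frac12$.

Take $a_0\ge1$ with $\rho(e^{-a_0})\ge2$. For $j\ge0$, put
$$
a_j=2^ja_0,\qquad J_j=\rho(e^{-a_j})-1,\qquad\tau_j=\frac{8a_j}{c^2bJ_j}.
$$
By monotonicity of $\rho$,
$$
\sum_{j\ge0}\tau_j\le\frac{32}{c^2b}\int_{a_0/2}^\infty\frac{da}{\rho(e^{-a})}.
$$
We can therefore choose $a_0$ so that $\sum_j\tau_j<1$. Any number of stages then fits into $T$ steps.

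**Step 2: The tournament.** Take $\beta_0=e^{-a_0}$. Stage $j+1$ lasts $\lfloor\tau_jT\rfloor$ steps. Its function $h_{j+1}$ equals $1+J_j$ with probability $b/(J_j+b)$, and $1-b$ otherwise. This has mean one and variance $bJ_j$, so $m_{j+1}=2\sqrt{2a_j}$. Choose $u_{j+1}=-v_{j+1}=\sqrt{2a_j}$.

Fix the number $k$ of stages. Since $\Phi(-\sqrt{2a})\le e^{-a}/2$, induction gives $P(B_j)\le e^{-a_j}$ for all $j\le k$ once $T$ is large. In stage $j+1$ we thus have $p_\pm\le e^{-a_j}\le\frac12$ and
$$
r_+=\rho(e^{-a_j})\le\rho(p_+).
$$
By Lemmas A.1 and A.2, all steps can be realized by $f$-MIP algorithms.

**Step 3: Exposure.** By (3), the limiting FPR of $B_k$ is at most $e^{-2^ka_0}$. Its limiting TPR is at least
$$
e^{-a_0}\Bigl(1-\tfrac12\sum_{j\ge0}e^{-a_j}\Bigr)\ge e^{-a_0}(1-e^{-a_0}).
$$
Letting $k$ grow sufficiently slowly with $T$ gives
$$
\delta_f(c)\ge\tfrac12e^{-a_0}\quad\text{whenever }\sum_j\tau_j<1.\tag{9}
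$$

**Step 4: Large $c$.** Fix $a_0$ and start with every record as a candidate. Prepend a stage with $h=1\pm b$ and $u=-v=\sqrt{2a_0}$. It is admissible by Lemma A.2 and uses a fraction $8a_0/(cb)^2$ of the steps. For large $T$, its survivors have $P$-mass at most $e^{-a_0}$, so Step 2 applies to them.

For large $c$ all stages fit, and the limiting TPR is at least $1-2e^{-a_0}$. Since $a_0$ can be arbitrarily large, $\delta_f(c)\to1$. ∎

### E.3 Proof of Corollary 5.1

For $f=g_\nu$, we have $M=e^{3\nu^2}$ and $\ln\rho(e^{-a})\sim\nu\sqrt{2a}$. Hence $\Gamma(0)<\infty$, and Theorem 5.1(b) applies. Write $\ell=\ln(1/c)$.

**Step 1: Lower bound.** As $a_0\to\infty$,
$$
\sum_j a_j/J_j=\exp\bigl(-(1+o(1))\nu\sqrt{2a_0}\bigr).
$$
So for every $\varepsilon>0$ and all small $c$, (9) applies with $a_0=(2+\varepsilon)\ell^2/\nu^2$.

**Step 2: Reducing the upper bound to a hitting probability.** Put $X_t=q(R_t-1)$. Then $\sum_t\mathbb E|X_t|^3=O(Tq^3)\to0$. Let $\tau$ be the first time at which $L_t>2$. Since $L_\tau\le2(1+X_\tau)$, every test satisfies
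$$
\mathrm{TPR}\le2\,\mathrm{FPR}+\mathbb E[L_\tau;\tau\le T]\le2\,\mathrm{FPR}+4P(\tau\le T)+o(1).
$$

Let $h=\ell^{-3}$ and $C_t=\sum_{s\le t}\mathbb E[X_s^2\mid\mathcal F_{s-1}]$. Because $e^u\le1+u+u^2$ for $u\le1$, the process
$$
\exp\Bigl(h^{-1}\sum_{s\le t}\min(X_s,h)-h^{-2}C_t\Bigr)
$$
is a supermartingale under $P$. Moreover, $\ln L_t\le\sum_{s\le t}X_s$, and $P(\max_tX_t>h)\to0$. The maximal inequality for nonnegative supermartingales gives
$$
P(\tau\le T)\le e\cdot2^{-\ell^3}+P(C_T>h^2)+o(1).
$$

**Step 3: Bounding the total variance.** For $r\ge1$, Jensen's inequality with weight $R_t$ gives
$$
\mathbb E[R_t^2\mid\mathcal F_{t-1}]^r\le\mathbb E[R_t^{r+1}\mid\mathcal F_{t-1}].
$$
Since $\mathbb ER_t^{r+1}\le e^{r(r+1)\nu^2/2}$, Minkowski's inequality yields $\|C_T\|_r\le Tq^2e^{(r+1)\nu^2/2}$. Markov's inequality with $r=2\ell/\nu^2$ now gives
$$
\limsup_{T\to\infty}P(C_T>h^2)\le\bigl(c^2\ell^6e^{(r+1)\nu^2/2}\bigr)^r=\exp\bigl(-(2+o(1))\ell^2/\nu^2\bigr).
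$$
This matches Step 1. ∎
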